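# Real-Time Selection Under a Diversity Constraint Can Follow Any Urn Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The II-COS rule of Huo, Lu, Ren and Zou selects an arriving candidate whenever a bound on the false selection rate and a bound on average pairwise similarity both remain satisfied. Its validity is known. We ask whom it selects in the long run when the candidates are i.i.d. For the RBF kernel or the cosine similarity, and for any target levels, we show that a suitable covariate distribution makes the group shares of the selected set follow any prescribed nonlinear Pólya urn, to any prescribed accuracy. This characterizes the possible long-run behaviors. The limit points of the shares always form a compact connected subset of the simplex, and every probability law on such subsets can be approximated. In particular, the shares can oscillate forever or lock in at random, and the number of candidates screened per selection can fluctuate by an arbitrary factor. These phenomena persist under small perturbations and already occur with four covariates. The proof makes II-COS carry out the greedy algorithm for giving change.

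## 1 Introduction

In online recruitment and similar applications, candidates arrive one at a time and each must be accepted or rejected at once. Huo et al. [1] proposed the II-COS procedure for this task. It enforces an *individual* constraint, such as a bound on the false selection rate (FSR), and an *interactive* constraint, which bounds the average similarity of the selected candidates. They prove that both constraints are controlled. They illustrate the benefit by reporting the demographic composition of the selected set, and they measure efficiency by the time needed to make a given number of selections.

**Our Goal and Motivation.** It is natural to regard the composition and the selection rate as characteristics of the candidate population, which a long run would reveal. The arrivals are i.i.d. and the rule is fixed. The similarity is a symmetric positive semidefinite kernel, so selecting more candidates of one kind makes further ones harder to select. We ask whether this negative feedback yields a law of large numbers and, if it does not, which long-run behaviors are possible.

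**A motivating example: two groups of applicants.** Fix the RBF kernel and any target levels. Our results give one population on which, with probability at least 0.99, the first group's share of all selections exceeds 99% infinitely often and falls below 1% infinitely often. On a second population, that share eventually stays above 99% with probability at least 0.49, and eventually stays below 1% with probability at least 0.49. Both constraints hold at all times in both cases.

### 1.1 Our Contributions

To our knowledge, the long-run dynamics of II-COS have not been studied. We prove the following.

- II-COS simulates every urn process with a continuous urn function (Theorem 3.1). The kernel and the levels are fixed in advance, and the rule starts from the empty set.
- Up to an arbitrarily small error, connectedness is the only restriction on the set of limit points of the composition, and there is no restriction on its law (Theorem 3.2).
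- For every population, II-COS preserves any exact symmetry shared by the population and the kernel (Proposition 3.3).

### 1.2 Related Works

**Online Selection.** Without its interactive constraint, II-COS reduces to the controlling step of the SAST rule of Gang et al. [2]. Ao et al. [3] study regret under a local false discovery rate constraint. These works concern error rates and the number of selections. Closer to our question, Alon et al. [4] study the composition of a group that admits i.i.d. candidates by voting, and prove convergence for a family of quantile-driven rules.

**Urns and Universality.** Nonlinear urns can have random limits [5] and limit cycles [6]; see [7] for a survey. There the urn function is part of the model, whereas here it must emerge from a fixed rule. Universality theorems are known for excess demand functions [8], competing species [9] and replicator dynamics [10], and our theorem follows their pattern. The closest, by Andrade et al. [10], approximates a given flow over a finite horizon by choosing an unrestricted payoff matrix. Our interaction is one fixed symmetric kernel, and we control a random process over its entire future, including the law of its outcome.

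Two of our tools are borrowed: kernel regression [11] in Lemma A.1, and the negative-drift principle behind self-balancing walks and kernel thinning [12, 13] in Lemma A.3(b) and Proposition 3.3.

## 2 The Selection Process and a Change-Making Construction

### 2.1 Problem Formulation

A *population* consists of a covariate law $P$ on $\mathbb R^d$, a score $L:\mathbb R^d\to[0,1)$, and a group label $\ell:\mathbb R^d\to\{1,\dots,k\}$. The score is the local false discovery rate, or a fixed estimate of it. Candidates $X_1,X_2,\dots$ are i.i.d. from $P$.

Fix $\alpha\in(0,1]$ and $K\in(0,1)$. Let $g$ be the RBF kernel $e^{-|x-x'|^2}$ or the cosine similarity $\langle x,x'\rangle/(|x||x'|)$. Other bandwidths follow by rescaling. With the FSR as its individual constraint, II-COS [1, (6)–(7)] selects a candidate exactly when the enlarged selected set $\mathcal S$ satisfies

$$\sum_{i\in\mathcal S}\{L(X_i)-\alpha\}\le0,\qquad \sum_{i<j\text{ in }\mathcal S}\{1-L(X_i)\}\{1-L(X_j)\}\{g(X_i,X_j)-K\}\le0. \tag{1}$$

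Let $T_n$ be the time of the $n$-th selection, and let $Z_n=X_{T_n}$. The *composition* is $q_n=n^{-1}\sum_{i\le n}e_{\ell(Z_i)}$. It lies in the simplex $\Delta\subset\mathbb R^k$, which carries the norm $\|\cdot\|_1$.

A *$\delta$-perturbation* of the population is a population $(P',L',\ell')$ admitting a coupling $X\sim P$, $X'\sim P'$ with $|X-X'|\le\delta$, $|L(X)-L'(X')|\le\delta$ and $\ell(X)=\ell'(X')$ almost surely. A property holds *robustly* if it holds for all $\delta$-perturbations, for some $\delta>0$.

Let $B$ be an $r\times k$ matrix, $\mathcal Y=B\Delta$, $y_n=Bq_n$, and let $h:\mathcal Y\to\Delta$ be continuous. The urn with function $h$ draws its next label from $h(y_n)$. Every continuous urn function has this form with $r=k-1$. We say that a run *$\varepsilon$-follows $h$ from $q$* if, for some $n_0\ge1/\varepsilon$,

$$\|q_{n_0}-q\|_1\le\varepsilon,\qquad \Big\|nq_n-n_0q_{n_0}-\sum_{m=n_0}^{n-1}h(y_m)\Big\|_1\le\varepsilon n\quad\text{for all }n\ge n_0 .$$

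This is an integrated form of the equation $dq/d\log n=h(Bq)-q$.

### 2.2 Slack and Prices

Our populations have $L\le\alpha$, so only the second inequality in (1) matters. Let $\kappa(x,x')$ be a fixed positive multiple of its summand. Lemma A.2 shows that both kernels can realize the following structure. Primes refer to $x'$.

**Condition 2.1.** Each candidate carries a *type* and a vector $\psi$ in a Hilbert space. The type determines the label $\ell$ and bounded quantities $b\in\mathbb R$ and $v\in\mathbb R^r$. For some $\Psi\ge1$,

$$\kappa(x,x')=b+b'+\kappa_0(x,x'),\qquad \kappa_0(x,x')=\langle v,v'\rangle+\rho+\langle\psi,\psi'\rangle+\chi .$$

Here $\rho$ depends only on the two types, $|\rho|\le1$, $\|\psi\|\le\Psi$, $\mathbb E[\psi\mid\text{type}]=0$, and $|\chi|\le\gamma:=1/(16\Psi^2)$.

For $n\ge2$, define the *slack* and the *price* of a candidate $x$ by

$$s_n=-\frac1{n-1}\sum_{i<j\le n}\kappa(Z_i,Z_j),$$

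$$c_n(x)=b(x)+\frac1n\sum_{i\le n}\kappa_0(Z_i,x)-\frac1{n(n-1)}\sum_{i<j\le n}\kappa_0(Z_i,Z_j). \tag{2}$$

Direct substitution gives $s_{n+1}=s_n-c_n(Z_{n+1})$. Hence II-COS selects the first arrival that is *affordable*, meaning $c_n(x)\le s_n$. With $\bar\kappa=\sup|v|^2+\Psi^2+2$, we have $|\kappa_0|\le\bar\kappa$, and therefore

$$|c_n(x)-b(x)|\le2\bar\kappa. \tag{3}$$

### 2.3 A Population That Makes Change

If more expensive candidates are much more common, II-COS usually selects the most expensive one it can afford. This is how a cashier gives change. With coins of values 1 and 1000, the amount 1001 takes two coins and the amount 999 takes 999 coins. A small change in slack can thus switch on a long burst of selections from one group. We use many such switches.

Fix *gates* $(a_j,\ell_j,w_j)$ for $j=1,\dots,J$, where $a_j\in\mathbb R^r$, $\ell_j$ is a label, and $w_j>0$. Put

$$H(y)=\sum_jw_je^{\langle a_j,y\rangle}e_{\ell_j},\qquad W=\|H\|_1,\qquad h_w=H/W .$$

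Also fix starting points $q^{(1)},\dots,q^{(M)}\in\Delta$ with probabilities $\mu_1,\dots,\mu_M>0$. Let $C=2+\max_{j}\max_{y\in\mathcal Y}|\langle a_j,y\rangle|$. For a large integer $N$, set

$$\Lambda=N^2,\qquad N_j=N^{j+4},\qquad A_0=N,\qquad A_j=N_jA_{j-1}\ \ (1\le j\le J),\qquad Q=3A_J .$$

Further denominations $A_{J+1},\dots,A_{J+M+1}=:A_{\rm top}$ satisfy $A_{i+1}\ge NA_i$. There are three kinds of types.

- **Coins** have a rank $i\in\{0,\dots,J+M+1\}$, with $b=A_i+\ell$ and $v=Be_\ell$. Rank $j-1$ has label $\ell_j$, for $1\le j\le J$. Rank $J+i$ has a random label with law $q^{(i)}$, for $1\le i\le M$. The other two ranks have label 1.
- **Deposits** have label 1 and rank $-1$. Draw a gate $j$ with probability proportional to $w_j/N_j$, and an independent fair sign $\sigma$. If $\sigma=-1$, set $U=C$. If $\sigma=1$, set $U=\max\{C-E,-C\}$, with $E$ an independent standard exponential. Then $b=-A_j-\Lambda U$ and $v=Be_1+\sigma\Lambda a_j$.
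- **Starters** have label 1 and $v=Be_1$. With probability $\mu_i$, a starter has index $i$ and $b=-A_{\rm top}-A_{J+i+1}/2$.

Deposits have total probability $p$, coins of rank $i$ have probability $p\lambda^{-i-1}$, and starters have total probability $p_*>0$. Here $p$ is fixed by normalization. For a precision $\tau\in(0,1/100)$, we take $N$ large depending only on $\tau$, $B$ and the $a_j$, and we require

$$6\lambda Q\le\tau,\qquad p_*(Q+4A_{\rm top})\le\tau p. \tag{4}$$

A deposit of gate $j$ adds about $A_j+\Lambda(U-\sigma\langle a_j,y_n\rangle)$ to the slack. This falls just short of $A_j$ with probability proportional to $e^{\langle a_j,y_n\rangle}$. It is then changed into about $N_j$ coins with label $\ell_j$. Labels are therefore produced in proportion to $H(y_n)$. The starters set the initial condition.

## 3 Long-Run Behavior of II-COS

In both theorems, $T_n<\infty$ almost surely for all $n$.

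**Theorem 3.1 (Simulation of urns).** *Fix $B$, a continuous $h:\mathcal Y\to\Delta$, points $q^{(i)}$ with probabilities $\mu_i$, and $\varepsilon\in(0,1)$. For every $d\ge r+2$, there is a population in $\mathbb R^d$ for which the following hold robustly.*

*(a) Almost surely, $\limsup_n\|q_n-n^{-1}\sum_{m<n}h(y_m)\|_1\le\varepsilon$.*

*(b) For every $q\in\Delta$, with positive probability the run $\varepsilon$-follows $h$ from $q$.*

*(c) If $d$ is large enough, the run can be coupled with an index $I\sim\mu$ so that, with probability at least $1-\varepsilon$, it $\varepsilon$-follows $h$ from $q^{(I)}$.*

The groups in our construction occupy disjoint compact sets. By robustness, $P$ can therefore be taken finitely supported, or with a smooth density. The score can also be replaced by any sufficiently accurate estimate, so the theorem covers the data-driven procedure.

Let $\Omega$ be the set of limit points of $(q_n)$. Since $\|q_{n+1}-q_n\|_1\to0$, it belongs to the space $\mathcal C$ of nonempty compact connected subsets of $\Delta$. We give $\mathcal C$ the Hausdorff metric $d_H$. The next theorem is a converse.

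**Theorem 3.2 (All limit laws occur).** *Fix $\varepsilon\in(0,1)$. For $F\in\mathcal C$, let $\mathcal O(F)$ be the event that*

$$d_H(\Omega,F)\le\varepsilon\qquad\text{and}\qquad\limsup_n\frac{T_n}n\ \ge\ \frac1\varepsilon\,\liminf_n\frac{T_n}n .$$

*(a) For every Borel probability measure $\mathfrak m$ on $\mathcal C$ and all large $d$, there is a population in $\mathbb R^d$ for which, robustly, the run can be coupled with $F\sim\mathfrak m$ so that $\Pr\{\mathcal O(F)\}\ge1-\varepsilon$.*

*(b) For all $F_1,\dots,F_M\in\mathcal C$ and every $d\ge4$, there is a population in $\mathbb R^d$ for which, robustly, each $\mathcal O(F_i)$ has positive probability.*

*In both cases, $\limsup_nT_n/n<\infty$ almost surely.*

The interactive constraint alone causes this behavior. With $K=+\infty$, the rule selects every candidate from these populations, and the composition converges.

Our last result holds for general populations, with both constraints allowed to bind.

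**Proposition 3.3 (Symmetries are preserved).** *Let $g(x,x')=\langle\Phi(x),\Phi(x')\rangle$ with $\|\Phi\|\le1$. Suppose a finite group acts measurably on the covariates and preserves $P$, $L$ and $g$. Let $\bar\Phi(x)$ be the average of $\Phi$ over the orbit of $x$. Then the selected set $\mathcal S_t$ at any time $t$ satisfies*

$$\mathbb E\Big\|\sum_{i\in\mathcal S_t}\{1-L(X_i)\}\{\Phi(X_i)-\bar\Phi(X_i)\}\Big\|^2\le\mathbb E|\mathcal S_t| .$$

## 4 Illustrations

**Oscillation and lock-in.** Take $k=2$ and $\varepsilon=0.01$ in Theorem 3.2(a). The point mass at $F=\Delta$ gives the first example of Section 1. Equal masses at $\{e_1\}$ and $\{e_2\}$ give the second.

**Many groups.** Take $F_1=\Delta$ in Theorem 3.2(b). With four covariates and any number of groups, a single run can return infinitely often near every possible composition.

**Efficiency.** On the same runs, the screening cost $T_n/n$ stays bounded but fluctuates by a factor of at least $1/\varepsilon$. Thus II-COS need not have a long-run selection rate, even a random one.

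## 5 Concluding Remarks

**Broader Impacts.** Our results are consistent with the validity guarantees of [1]. They show that those guarantees do not make group shares stable or reproducible. A convergence theorem for II-COS needs assumptions beyond independence, bounded covariates and a smooth density.

**Limitations.** The construction is a worst case. Its types have widely separated frequencies, its groups differ only slightly in their covariates, and its oscillations are slow even in $\log n$. We make no claim about the datasets in [1]. The high-probability statements use a large dimension. For $d=4$, we prove oscillation and lock-in only with positive probability.

## A Proofs

### A.1 Auxiliary Lemmas

Let $\mathcal Y_+$ and $\mathcal Y_-$ be the parts of $\mathcal Y$ whose first coordinate is at least $1/4$ and at most $-1/4$, respectively.

**Lemma A.1.** *For every continuous $h:\mathcal Y\to\Delta$ and all $\varepsilon,G>0$, there are gates such that $\sup\|h_w-h\|_1<\varepsilon$, every label has a gate with $a_j=0$, and $W(y)>G\,W(y')$ for $y\in\mathcal Y_+$, $y'\in\mathcal Y_-$.*

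*Proof.* Choose $t>0$ so that $\|h(y)-h(y')\|_1\le\varepsilon/2$ whenever $|y-y'|\le2t$. Let $\mathcal N$ be a finite $t$-net of $\mathcal Y$, and put

$$H(y)=\sum_{z\in\mathcal N}h(z)\,e^{\beta\langle z,y\rangle-\beta|z|^2/2}.$$

This has the required form after zero terms are dropped. The ratio $H/W$ averages the values $h(z)$ with weights proportional to $e^{-\beta|y-z|^2/2}$. Points with $|y-z|>2t$ have total weight at most $|\mathcal N|e^{-3\beta t^2/2}$, so a large $\beta$ gives the approximation.

Next multiply $H$ by the exponential of a large multiple of the first coordinate. This leaves $H/W$ unchanged and gives the inequality for $W$. Finally, add gates with $a_j=0$ and sufficiently small weights. □

**Lemma A.2.** *Consider a type distribution with $(b,v)$ in a fixed compact set. There are $\Psi\ge2$ and $\delta>0$, depending only on that set, $\alpha$ and $K$, with the following property. For every $d\ge r+2$, the types can be assigned covariates in $\mathbb R^d$ so that all $\delta$-perturbations satisfy $L\le\alpha$ and Condition 2.1. For independent candidates, $\langle\psi,\psi'\rangle\to0$ in probability as $d\to\infty$.*

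*Proof.* Take $L\equiv\alpha/2$, which is the true local false discovery rate for a response independent of the covariates. Let $\eta>0$ be small. Let $\omega$ be a uniform unit vector, independent of the type, filling the remaining coordinates below. Write $\bar g$ for the average of $g$ over the two vectors $\omega,\omega'$.

For the cosine similarity, put

$$X=\Big(x_0,\ \sqrt\eta\,v,\ \sqrt{1-x_0^2-\eta|v|^2}\;\omega\Big),\qquad x_0=\sqrt K+\eta b/\sqrt K .$$

Then

$$\bar g=K+\eta\,(b+b'+\langle v,v'\rangle)+O(\eta^2). \tag{5}$$

For the RBF kernel, take $\omega\in\mathbb R^{d-r}$ and let $\phi_d(R,R')=\mathbb Ee^{-|R\omega-R'\omega'|^2}$. Since $d-r\ge2$, the function $\phi_d(R,R)=\mathbb Ee^{-2R^2(1-\omega_1)}$ decreases from 1 to 0. Define $R_d$ by $\phi_d(R_d,R_d)=K$, and let $t_d=-\partial_1\phi_d(R_d,R_d)>0$.

As $d\to\infty$, we have $R_d\to R_\infty=\{\log(1/K)/2\}^{1/2}$ and $t_d\to2KR_\infty$. Hence both are bounded away from zero and infinity. The second derivatives of $\phi_d$ are locally bounded, uniformly in $d$. Put

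$$X=\Big(\sqrt{\eta/(2K)}\,v,\ \{R_d-\eta(b+|v|^2/2)/t_d\}\,\omega\Big).$$

Taylor expansion gives

$$\bar g=\Big\{1-\frac{\eta|v-v'|^2}{2K}\Big\}\Big\{K+\eta\Big(b+b'+\frac{|v|^2+|v'|^2}2\Big)\Big\}+O(\eta^2),$$

which is again (5), uniformly in $d$.

In either case, let $\Phi$ be a feature map of $g$, and set $\psi=\eta^{-1/2}\{\Phi(X)-\mathbb E[\Phi(X)\mid\text{type}]\}$. Averaging $g$ over just one of $\omega,\omega'$ already gives $\bar g$. Consequently $g=\bar g+\eta\langle\psi,\psi'\rangle$ and $\|\psi\|\le\Psi:=\eta^{-1/2}$.

Let $\kappa$ be the summand in (1) divided by $\eta(1-\alpha/2)^2$. For small $\eta$, (5) gives Condition 2.1 with $\chi=0$. A perturbed candidate inherits its type and $\psi$ through the coupling. The perturbation changes $\kappa$ by $O(\delta/\eta)$, which is at most $\gamma$ for small $\delta$. The last assertion holds because $\langle\omega,\omega'\rangle\to0$ in probability. □

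Distinct pairs $(b,v)$ receive disjoint spheres. In Section 2.3, $b$ determines the label, so the groups occupy disjoint compact sets.

From now on, assume the construction of Section 2.3 and Condition 2.1. Let $\mathcal F_m$ be generated by the first $m$ selected candidates, including their types and vectors $\psi$. *Step $m$* is the selection of $Z_{m+1}$. Given $\mathcal F_m$, its law is the population law conditioned on affordability.

Let $u=v-Be_\ell$, which vanishes except on deposits. Write $\bar v_n$, $\bar u_n$, $\bar\psi_n$ for averages over $Z_1,\dots,Z_n$, so that $\bar v_n=y_n+\bar u_n$. Call $n$ *regular* if

$$n\ge\bar\kappa,\qquad\|\bar\psi_n\|\le1/\Psi,\qquad|\bar u_n|\le1/\Lambda .$$

The constants $C_0,C_1$ below depend only on $B$ and the $a_j$, and $N$ is much larger than both.

**Lemma A.3.** *(a) Infinitely many selections are made almost surely.*

*(b) For $m\ge2$, $\mathbb E[\langle\bar\psi_m,\psi(Z_{m+1})\rangle\mid\mathcal F_m]\le2\gamma$.*

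*(c) If $m\ge\bar\kappa$ and $\|\bar\psi_m\|\le1/\Psi$, every deposit is affordable. If $m$ is regular, the following prices are correct to within $C_0$: a coin of rank $i$ costs $A_i$, a starter costs $b$, and a deposit costs $-A_j-\Lambda z$, where $z=U-\sigma\langle a_j,y_m\rangle$.*

*Proof.* Let $Y=\langle\bar\psi_m,\psi(x)\rangle$ for a fresh arrival $x$. Given its type, $Y$ has mean zero and $|Y|\le\Psi^2$.

(a) A starter satisfies $m^{-1}\sum_{i\le m}\kappa(Z_i,x)\le-1+Y$, so it is selected if $Y\le1$. By Markov's inequality for $Y+\Psi^2$, each arrival is selected with conditional probability at least $p_*/(1+\Psi^2)$.

(b) Fix the type. By (2), affordability reads $Y+\chi'\le t$, where $t$ is fixed and $|\chi'|\le\gamma$. If $t\le\gamma$, every accepted candidate has $Y\le2\gamma$. If $t>\gamma$, every rejected candidate has $Y>0$, so $\mathbb E[Y;\text{accepted}]\le0$. In both cases $\mathbb E[Y;\text{accepted}]\le2\gamma\Pr(\text{accepted})$. Now average over types.

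(c) The average of $\kappa_0(Z_i,Z_j)$ over distinct pairs is within $2\bar\kappa/m$ of its average over all $m^2$ pairs. Hence (2) gives

$$\big|c_m(x)-b-\langle\bar v_m,v\rangle+|\bar v_m|^2/2\big|\le5 .$$

For a deposit, this yields $c_m\le b+|v|^2/2+5\le-N^6+O(N^4)<0$. Substituting $\bar v_m=y_m+\bar u_m$ gives the stated prices. □

Call step $m$ an *opening* if it selects a deposit and $s_m<A_0+C_0$. Call it a *fault* if it selects a starter, or if it selects a rank below some $i\ge0$ with $s_m\ge A_i+C_0$. Every other step selects a coin.

A *cycle* runs from one opening up to, but not including, the next. It is *clean* if it is complete and has no fault. If step $m$ is an opening of gate $j$, with $z$ as in Lemma A.3(c), define

$$\Xi_m=N_je_{\ell_j}\mathbb I\{z<0\},\qquad \mathcal E_m=N_j\big(C_1/N+10\,\mathbb I\{|z|<4/N\}\big).$$

At other steps both are zero. Let $\zeta=2e^C\sum_jw_j/N_j$.

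**Lemma A.4.** *(a) Suppose a clean cycle opens at $m$ and all its indices are regular. Its vector $V$ of label counts satisfies $\|V-\Xi_m\|_1\le\mathcal E_m$.*

*(b) At a regular index $m$, given $\mathcal F_m$ and that step $m$ is an opening, $\Xi_m$ has mean $H(y_m)/\zeta$, and $\mathcal E_m$ has mean at most $\tau W(y_m)/\zeta$.*

*Proof.* (a) In a clean cycle, while the slack exceeds $2A_{i-1}$, each step lowers it by at least $A_{i-1}/2$. Every coin costs at least $A_0/2$. So for $0\le i\le J$, once the slack is at most $2A_i$, the number of remaining coins is at most

$$4(1+N_1+\dots+N_i)\le8N_i. \tag{6}$$

After the opening, the slack lies in $A_j+\Lambda z+[-C_0,\,2N+C_0]$, and $|z|\le2C$. There are three cases.

- If $|z|<4/N$, then (6) gives $\|V-\Xi_m\|_1\le1+9N_j\le10N_j$.
- If $z\ge4/N$, the slack is between $A_j+C_0$ and $A_j+3CN^2$. The next step selects a coin of rank $j$ and leaves at most $4CN^2$. Hence $\|V\|_1\le2+8CN\le N_j/N$.
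- If $z\le-4/N$, the slack lies in $[A_j-3CN^2,\,A_j-C_0)$, so ranks $j$ and above are unaffordable. Coins of rank $j-1$ are selected until the slack is at most $2A_{j-1}$. Each costs $A_{j-1}$ to within $C_0$, so their number is $N_j\{1+O(1/N)\}$. They all have label $\ell_j$. By (6), at most $8N_{j-1}=8N_j/N$ coins follow.

This proves (a) for a suitable $C_1$.

(b) All deposits are affordable, so $(j,\sigma,U)$ has its population law. In particular, gate $j$ has probability $2e^Cw_j/(\zeta N_j)$. If $\sigma=-1$, then $z\ge2$. Therefore

$$\Pr(z<0\mid j)=\tfrac12e^{\langle a_j,y_m\rangle-C},\qquad\Pr(|z|<4/N\mid j)\le8/N .$$

The first identity gives the mean of $\Xi_m$. Since $\sum_jw_j\le e^CW(y_m)$, the mean of $\mathcal E_m$ is at most $2e^{2C}(C_1+80)W(y_m)/(\zeta N)$. This suffices for large $N$. □

### A.2 Tracking the Urn

Call $n$ *good* if $\|\bar\psi_n\|\le1/(2\Psi)$, $|\bar u_n|\le1/(2\Lambda)$ and $s_n\le6\tau n$. Write

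$$\operatorname{Dev}(n_0,n)=\sum_{m=n_0}^{n-1}\big\{e_{\ell(Z_{m+1})}-h_w(y_m)\big\}.$$

We also need a *reduced process*, in which $\psi=0$, $\Psi=1$, and starters are discarded after the second selection. For this process $\bar\kappa=O(N^4)$. By (3), deposits are then always affordable from index 2 on, so Lemmas A.3 and A.4 still apply.

**Proposition A.5.** *There is an $n_*$, depending only on $B$, the gates, $\tau$, $N$, $\Psi$ and $A_{\rm top}$, such that the following hold.*

*(i) Suppose $n_0\ge n_*$ is good. With conditional probability at least $1-n_0^{-2}$ given $\mathcal F_{n_0}$, every $n\ge2n_0$ is good and $\|\operatorname{Dev}(n_0,n)\|_1\le62\tau n$ for all $n\ge n_0$.*

*(ii) Almost surely, all large $n$ are good, and*

$$\limsup_n\Big\|q_n-\frac1n\sum_{m<n}h_w(y_m)\Big\|_1\le26\tau,\qquad \limsup_n\Big|\frac{pT_n}{\zeta n}-\frac1n\sum_{m<n}\frac1{W(y_m)}\Big|\le\frac{16\tau}{\min W}.$$

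*Part (i) also holds for the reduced process, with $n_*$ independent of $A_{J+1},\dots,A_{\rm top}$.*

*Proof.* **Step 1: martingales.** Define the damage of step $m$ as $D_m=\{Q+2b^-(Z_{m+1})\}\,\mathbb I\{\text{fault}\}$, where $b^-=\max(-b,0)$.

Let $m$ be regular. If $s_m\ge A_i+C_0$, all coins of rank $i$ are affordable, and the lower ranks together have at most $2\lambda$ times their probability. Taking the largest such $i$, a fault other than a starter has conditional probability at most $2\lambda$. Its damage is at most $3Q$. A starter has conditional probability at most $p_*/p$, since all deposits are affordable. By (4), $\mathbb E[D_m\mid\mathcal F_m]\le2\tau$.

Consider the six bounded sequences

$$\langle\bar\psi_m,\psi(Z_{m+1})\rangle,\qquad u(Z_{m+1}),\qquad D_m,$$

$$\Xi_m-\|\Xi_m\|_1h_w(y_m),\qquad \mathcal E_m-\tau\|\Xi_m\|_1,\qquad \frac{\mathbb I\{\text{opening}\}}\zeta-\frac{\|\Xi_m\|_1}{W(y_m)} .$$

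By Lemma A.4(b), at regular indices the fourth and sixth have conditional mean zero, and the fifth has nonpositive conditional mean.

Center each sequence by its conditional means. Let $\mathcal G(n_0)$ be the event that, for all $n\ge n_0$, each centered sum over $n_0\le m<n$ has $\ell_1$ norm at most $n^{2/3}$. The Azuma–Hoeffding inequality bounds the failure probability at a given $n$ by $C'e^{-c'n^{1/3}}$. Hence $\Pr\{\mathcal G(n_0)\mid\mathcal F_{n_0}\}\ge1-n_0^{-2}$ for $n_0\ge n_*$.

The large denominations enter these bounds only through the damage of a starter, which is absent in the reduced process. In Steps 2 and 3 we work on $\mathcal G(n_0)$, enlarging $n_*$ as needed.

**Step 2: regularity persists.** Expand $\|n\bar\psi_n\|^2$ one step at a time. Lemma A.3(b) and summation by parts give

$$n^2\|\bar\psi_n\|^2\le n_0^2\|\bar\psi_{n_0}\|^2+2\gamma n^2+n\Psi^2+4n^{5/3}.$$

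Therefore

$$\|\bar\psi_n\|^2\le(n_0/n)^2\|\bar\psi_{n_0}\|^2+3/(16\Psi^2). \tag{7}$$

If $\|\bar\psi_{n_0}\|\le1/(2\Psi)$, all deposits stay affordable from $n_0$ on. The sign $\sigma$ is fair, so $u(Z_{m+1})$ has conditional mean zero, and

$$|\bar u_n|\le(n_0/n)|\bar u_{n_0}|+n^{-1/3}. \tag{8}$$

If also $|\bar u_{n_0}|\le1/(2\Lambda)$, every $n\ge n_0$ is regular. Assume these two initial bounds in Step 3.

**Step 3: summing the cycles.** Cut the steps $n_0,\dots,n-1$ before each opening. Call a piece *exceptional* if it precedes the first opening, is the last piece, or contains a fault. All other pieces are clean cycles. Let $D=\sum_mD_m$ and $\mathcal E=\sum_m\mathcal E_m$, summed over these steps.

Each coin lowers the slack by at least 1. An opening leaves slack at most $2N+2A_J\le Q-2$. A fault raises the slack by at most $2b^-$. So a piece beginning with an opening has length at most $Q-1+\sum_{\text{faults}}(1+2b^-)$. The initial piece obeys the same bound with $s_{n_0}$ in place of $Q-1$.

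It follows that the exceptional pieces have total length at most

$$\Theta:=s_{n_0}+Q+D\le s_{n_0}+3\tau n .$$

The same quantity bounds $s_n$. It also bounds the sum of $\|\Xi_m\|_1$ over exceptional pieces, since $N_j\le Q$.

Lemma A.4(a) now gives $\sum_m\|\Xi_m\|_1\le n+\mathcal E+\Theta$. The fifth sequence gives $\mathcal E\le\tau\sum_m\|\Xi_m\|_1+n^{2/3}$. Together these yield $\mathcal E\le3\tau n+\Theta$.

Within a clean cycle, $y_m$ moves by $O(Q/n_0)$. Thus $h_w$ changes by at most $\tau$, and $1/W$ by at most $\tau/\min W$. Replace $h_w(y_m)$ by its value at the opening, and each count vector $V$ by $\Xi_m$. The fourth sequence then gives

$$\|\operatorname{Dev}(n_0,n)\|_1\le n^{2/3}+\tau n+2\mathcal E+4\Theta\le26\tau n+6s_{n_0}. \tag{9}$$

Let $O$ be the number of deposits selected in these steps. It exceeds the number of openings by at most $D/Q$, and $\zeta\ge\min W/Q$. The same replacement, with the sixth sequence, gives

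$$\Big|\frac O\zeta-\sum_{m=n_0}^{n-1}\frac1{W(y_m)}\Big|\le n^{2/3}+\frac{\tau n+\mathcal E+2\Theta+D}{\min W}\le n^{2/3}+\frac{16\tau n+4s_{n_0}}{\min W}. \tag{10}$$

**Step 4: conclusion.** Part (i) follows from (7), (8), (9) and $s_n\le s_{n_0}+3\tau n$.

For (ii), the Borel–Cantelli lemma shows that $\mathcal G(n_0)$ holds for all large $n_0$. By (7), eventually $\|\bar\psi_n\|\le1/(2\Psi)$. By (8), $\bar u_n\to0$. So Step 3 applies at some $n_0$, and all large $n$ are good. Divide (9) and (10) by $n$ and let $n\to\infty$. All but finitely many arriving deposits are selected, so $O/T_n\to p$ by the strong law. Since $O\le n$, this gives $O-pT_n=o(n)$ and completes the proof. □

### A.3 Proof of Theorem 3.1

Choose gates by Lemma A.1 with $\sup\|h_w-h\|_1<\varepsilon/2$. Take any $\tau\le\varepsilon/250$, and then choose $N$ and $\lambda$. Parts (a) and (b) hold for any admissible values of the remaining parameters. These are fixed in the proof of (c), independently of $d$. Realize the types by Lemma A.2, and fix a $\delta$-perturbation.

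**Part (a)** follows from Proposition A.5(ii).

**Part (b).** By putting nearly all weight on the gates with $a_j=0$, choose positive weights $w'$ with $\sup\|h_{w'}-q\|_1\le\tau$. Neither the set of types nor the conditions on $N$, $\lambda$ and $p_*$ depend on the weights. So Proposition A.5(ii) applies to the reweighted population. Under it, almost surely all large $n$ are good and satisfy $\|q_n-q\|_1\le28\tau$.

Hence there are deterministic $n_0\ge\max(n_*,1/\varepsilon)$ and $t$ such that, with positive probability under $w'$, the index $n_0$ has these two properties and $T_{n_0}\le t$. The laws of the first $t$ arrivals under $w$ and $w'$ are equivalent. The same event thus has positive probability under $w$. Now apply Proposition A.5(i).

**Part (c).** We first analyze the reduced process, and then couple it with II-COS.

*The first two selections.* With probability at least $1-\tau$, the first arrival is a coin of top rank. In the reduced process, exactly the starters can then be selected next. Let $I$ be the index of the first starter to arrive after time 1, so that $I\sim\mu$. On $\{I=i\}$, we have $s_2=A_{J+i+1}/2+O(N^4)$.

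*Spending the initial slack.* Consider the range

$$2A_{J+i}<s_n<\tfrac34A_{J+i+1}.$$

By (3), in this range the affordable candidates are exactly those of rank at most $J+i$. Until the slack leaves the range, the selected types therefore agree with an i.i.d. sequence whose law $\nu_i$ does not depend on $A_{J+i+1}$ or later denominations.

Under $\nu_i$, rank $J+i$ has probability at least $1-2\lambda$. So the label law is within $4\lambda\le\tau$ of $q^{(i)}$, and $b-2\bar\kappa$ has positive mean. Also $u$ has mean zero.

The increments of the slack are at most $2\bar\kappa-b$. The random walk with these increments has negative drift, so its supremum is finite almost surely. Each step lowers the slack by at most $2A_{J+i}$. Hence, as $A_{J+i+1}\to\infty$, the slack leaves the range at its lower end with probability tending to one, and the index $n_0$ of that exit tends to infinity.

By the strong law, we can choose $A_{J+i+1}$ so that, with probability at least $1-\tau$,

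- $n_0$ is good,
- $n_0$ exceeds $1/\tau$ and the threshold $n_*$ of the reduced process, and
- $\|q_{n_0}-q^{(i)}\|_1\le2\tau$.

Set $A_{J+1}=NA_J$, and make this choice successively for $i=1,\dots,M$. The choices are not circular, because the threshold of the reduced process does not depend on these denominations. They are uniform over $\rho$ and $\chi$. So is the tail of $n_0$, which is bounded by a passage time of the random walk.

Proposition A.5(i) now applies to the reduced process from $n_0$, with failure probability at most $\tau$.

*The coupling.* The set of types is now fixed, and Lemma A.2 provides $\Psi$ and $\delta$. Choose a deterministic $n_1$ larger than $8\Psi^4$, $1/\tau$ and the threshold $n_*$ of II-COS, such that $2n_0>n_1$ has probability at most $\tau$. Then choose $p_*$ to satisfy (4) and $n_1p_*/p\le\tau$.

Run a reduced process on the same arrivals as II-COS, replacing $\langle\psi,\psi'\rangle$ in $\kappa$ by its truncation to $[-\gamma,\gamma]$. The truncated term can be absorbed into $\chi$, because $2\gamma\le1/16$. Consider three events.

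1. No starter arrives between the second and the $n_1$-th selections of the reduced process. Every arriving deposit is selected in that period, so this fails with probability at most $n_1p_*/p\le\tau$.
2. The reduced process makes $n_1$ selections within $t_1$ arrivals. The expected time is at most $1+1/p_*+n_1/p$, so this fails with probability at most $\tau$ for some $t_1$ independent of $d$.
3. All distinct pairs among the first $t_1$ arrivals have $|\langle\psi,\psi'\rangle|\le\gamma$. By Lemma A.2, this fails with probability at most $\tau$ for large $d$.

On these events, the two processes have the same first $n_1$ selections and the same slacks. For II-COS, $\|\bar\psi_{n_1}\|^2\le\Psi^2/n_1+\gamma\le1/(4\Psi^2)$. Since $n_1\ge2n_0$ is good for the reduced process, it is good for II-COS.

Apply Proposition A.5(i) to II-COS from $n_1$, and add the two deviation bounds. Outside an event of total probability at most $8\tau$, we obtain $\|\operatorname{Dev}(n_0,n)\|_1\le124\tau n$ for all $n\ge n_0$. As $\sup\|h_w-h\|_1<\varepsilon/2$, the run $\varepsilon$-follows $h$ from $q^{(I)}$. □

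### A.4 Proof of Theorem 3.2

The space $\mathcal C$ is totally bounded. At a cost of $\varepsilon/4$ in $d_H$, we may therefore assume in (a) that $\mathfrak m$ has finite support $F_1,\dots,F_M$, with masses $\mu_i$.

Each $F_i$ is within $\varepsilon/4$ of the image of a Lipschitz $2\pi$-periodic curve $\Gamma_i:\mathbb R\to\Delta$. To see this, take a fine finite net of $F_i$ and join nearby points by segments. The resulting graph is connected, so some closed walk visits all its vertices. Let $L_\Gamma$ be a common Lipschitz constant. Fix $\beta\in(0,1)$ with

$$2\beta L_\Gamma\le\varepsilon/4,\qquad G:=e^{1/\beta}\ge9/\varepsilon .$$

**An urn with a clock.** Let $\mathcal Y\subset\mathbb R^2$ be a triangle containing the disc of radius $2M$ about the origin. Split each group into three subgroups, and let $B$ send these to the three vertices. Let $\Pi$ merge the subgroups again. Within this proof, $q_n$ denotes the subgroup composition, so $\Omega$ is the limit set of $\Pi q_n$.

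On the annulus $\big||y|-i\big|\le1/4$, let $h(y)$ be the product of two distributions. The first is $\Gamma_i(\arg y)$, on the groups. The second is the vector of barycentric coordinates of $i(y+\beta y^\perp)/|y|$, where $y^\perp$ is $y$ rotated counterclockwise by a right angle. On that annulus,

$$\Pi h(y)=\Gamma_i(\arg y),\qquad Bh(y)=i\,(y+\beta y^\perp)/|y| .$$

Extend $h$ continuously to $\mathcal Y$, using Tietze's theorem and projection onto the simplex. Choose $q^{(i)}$ with $Bq^{(i)}=(i,0)$.

Apply Theorem 3.1 with $r=2$ and a small accuracy $\varepsilon'$. In its proof, choose the gates by Lemma A.1 with the above $G$, and then take $\tau$ so small that

$$16\tau/\min W\le1/(2\max W). \tag{11}$$

It suffices to show that $\mathcal O(F_i)$ holds almost surely, with $3\varepsilon/4$ as the bound on $d_H$, when the run $\varepsilon'$-follows $h$ from $q^{(i)}$. Implied constants below depend only on $M$, $B$ and $L_\Gamma$.

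**The limit set.** Put $z_n=n^{-1}\{n_0y_{n_0}+\sum_{m=n_0}^{n-1}Bh(y_m)\}$. Then $|z_n-y_n|=O(\varepsilon')$ and

$$z_{n+1}-z_n=\{Bh(y_n)-z_n\}/(n+1).$$

Let $\theta_n$ be the accumulated argument of $z_n$. Recall that $1/n\le\varepsilon'$. As long as $\big||z_n|-i\big|\le1/8$, we have

$$|z_{n+1}|-|z_n|=\frac{i-|z_n|+O(\varepsilon')}{n+1},\qquad \theta_{n+1}-\theta_n=\frac{\beta i/|z_n|+O(\varepsilon')}{n+1}.$$

For small $\varepsilon'$, the bound on $|z_n|$ holds at $n_0$, and the first identity preserves it. The second then gives

$$\frac\beta{2(n+1)}\le\theta_{n+1}-\theta_n\le\frac{2\beta}{n+1}. \tag{12}$$

Thus $\theta_n\to\infty$ with vanishing increments. Moreover,

$$\Pi q_n=\frac1n\sum_{m=n_0}^{n-1}\Gamma_i(\theta_m)+O(\varepsilon')+o(1),\qquad \frac1n\sum_{m=n_0}^{n-1}(\theta_n-\theta_m)\le\frac{2\beta}n\sum_{m\le n}\log\frac nm\le2\beta .$$

Hence $\limsup_n\|\Pi q_n-\Gamma_i(\theta_n)\|_1\le2\beta L_\Gamma+O(\varepsilon')\le\varepsilon/2$. The limit points of $\Gamma_i(\theta_n)$ fill the image of $\Gamma_i$. It follows that $d_H(\Omega,F_i)\le3\varepsilon/4$.

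**The selection times.** Let $t_n=n^{-1}\sum_{m<n}1/W(y_m)$ and $a=\max_{\mathcal Y_+}1/W$. Then $1/W\ge Ga$ on $\mathcal Y_-$.

When $\theta_n$ is within $\pi/3$ of $0$ modulo $2\pi$, we have $y_n\in\mathcal Y_+$. When it is within $\pi/3$ of $\pi$, we have $y_n\in\mathcal Y_-$. By (12), each late passage through one of these arcs multiplies $n$ by at least $G$. Evaluating $t_n$ at the ends of these passages gives

$$\limsup t_n\ge\frac{Ga}2,\qquad \liminf t_n\le\frac{\limsup t_n}G+a\le\frac3G\limsup t_n .$$

By Proposition A.5(ii) and (11), $pT_n/(\zeta n)$ lies between $t_n/2-o(1)$ and $3t_n/2+o(1)$ almost surely. Therefore $T_n/n$ is almost surely bounded. On the runs considered, the ratio of its upper and lower limits is at least $G/9\ge1/\varepsilon$.

Parts (a) and (b) now follow from parts (c) and (b) of Theorem 3.1, respectively. □

### A.5 Proof of Proposition 3.3

Put $\psi=\Phi-\bar\Phi$, and let $\Sigma_t$ be the sum in the statement. Invariance of $g$ gives

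$$g(x,x')=\langle\bar\Phi(x),\bar\Phi(x')\rangle+\langle\psi(x),\psi(x')\rangle,$$

and in particular $\|\psi\|\le1$.

Generate $X_t$ by applying a uniform group element to an independent draw from $P$. Condition on that draw and on the past. Then $L(X_t)$ and $\bar\Phi(X_t)$ are fixed, and $Y=\langle\Sigma_{t-1},\psi(X_t)\rangle$ has mean zero.

The first inequality in (1) does not depend on the group element. The second says that $Y$ is at most a fixed threshold. Hence $\mathbb E[Y\,\mathbb I\{t\in\mathcal S_t\}]\le0$ under this conditioning. Expanding the square gives

$$\mathbb E\|\Sigma_t\|^2\le\mathbb E\|\Sigma_{t-1}\|^2+\Pr(t\in\mathcal S_t).$$

Summing over $t$ completes the proof. □
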